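# ON THE TOLERANCE FOR LEAVING A FACE IN BOUND CONSTRAINED CONCAVE MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *The active set method of Friedlander and Martínez maximizes a concave function with Lipschitz gradient on a box, and identifies an optimal face even under degeneracy. Its test for leaving a face involves the diameter of that face. We determine how far this test can be relaxed in dimension $n\ge2$. Let the diameter be replaced, at the $j$-th exit from a face, by the term $\delta_j$ of a prescribed nonincreasing sequence, and let exits require the chopped gradient to be at least as long as the internal gradient. If improving jumps to lower-dimensional faces are allowed, identification holds for all problems if and only if $\sum\delta_j^{n/2}=\infty$. If all inner steps are safeguarded, the condition is $\sum\delta_j=\infty$. We also show that no prescribed sequence of absolute or proportional tolerances guarantees identification for this class of functions.*

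Keywords: Bound constrained problems; active set methods; degeneracy; counterexamples.

## 1. INTRODUCTION

We study the maximization of a concave function with Lipschitz gradient on a box of $\mathbb R^n$. An active set method for this problem works inside one face until a test tells it to leave. A basic requirement is *finite identification*: the iterates should eventually stay in one face whose closure contains a solution. After that, the method behaves like an unconstrained one.

Identification theorems usually assume nondegeneracy (*see* [3, 5]), a quadratic objective (*see* [9, 12]), or a strong second order condition (*see* [13]). Degenerate problems are studied for primal-dual methods in [8]. The usual tests compare the internal gradient $g_I$ with an absolute tolerance [16], or with a multiple of the chopped gradient $g_I^C$ or of the projected gradient [2, 3, 9].

Friedlander and Martínez [11] obtained identification with none of these additional hypotheses. For small gradients, their method leaves a face of diameter $D_I$ when

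$$\|g_I^C\|^2/(2L)>D_I\|g_I\|, \tag{1.1}$$

where $L$ is the Lipschitz constant. It then never returns to that face. However, (1.1) asks for a very accurate solution on each face, and identification only requires that returns be finite in number. It is therefore natural to ask how much of (1.1) is needed.

In this paper we replace $D_I$ by a tolerance $\delta_j$ at the $j$-th exit, where $\delta_1\ge\delta_2\ge\dots>0$. We keep the inequality $\|g_I\|\le\|g_I^C\|$, which the original test implies. The algorithm of [11] has an optional "Step 0", which accepts any better point on a face of lower dimension, and the answer depends on whether this step is allowed. For every $n\ge2$ we prove the following.

| | With Step 0 | Without Step 0 |
|---|---|---|
| All runs on all problems identify if and only if | $\sum\delta_j^{n/2}=\infty$ | $\sum\delta_j=\infty$ |
| Worst-case number of exits for $\delta_j\equiv\delta$ and boxes of diameter at most $D$ | $\Theta((D/\delta)^{n/2})$ | $\Theta(D/\delta)$ |

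In the second row, $n$ and the algorithmic parameters are fixed and $D/\delta\to\infty$. The counterexample for the first column uses only full Newton steps as inner iterations. The one for the second column defeats every admissible choice of directions and steplengths.

We also prove that the square in (1.1) is necessary. A test $\|g_I\|\le\varphi(\|g_I^C\|)$, with $\varphi$ positive and nondecreasing, identifies on all problems if and only if $\varphi(t)=O(t^2)$ at zero. It was observed in [11] that inner tolerances like those proposed by O'Leary [16] for quadratics lacked a justification. For general concave functions, we show that every prescribed sequence of such tolerances, indexed by the number of exits, fails on some problem.

The idea of replacing the diameter by a small fixed radius goes back, to our knowledge, to the work [12] on quadratics. Each exit then excludes a ball, and a packing argument gives $O((D/\delta)^{n-1})$ exits. We use instead the distance from an iterate to the convex hull of later iterates, as in the convexified packings of [1]. Our estimates for spherical caps are of the kind used in polyhedral approximation (*see* [10]). The use of pointed cones, Carathéodory's theorem and a finite net of directions in Lemma 2.4 comes from the theory of self-contracted curves (*see* [6, 7, 14]). The difference is that our sequences contain arbitrary jumps, caused by excursions to other faces. The counterexamples follow the practice of [4], in which the geometry is prescribed first and a convex function is fitted to it.

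## 2. MAIN RESULTS

### General hypotheses

Let $n\ge2$. The problem is

$$\text{Maximize } f(x)\quad\text{s.t. } x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\}, \tag{2.1}$$

where $l<u$, $f$ is concave and continuously differentiable, and $g=\nabla f$ is $L$-Lipschitz on $\Omega$. Norms are Euclidean. We write $D$ for the diameter of $\Omega$ and put $\bar\alpha=\min_i(u_i-l_i)$.

The box is the disjoint union of $3^n$ relatively open faces $F_I$, where $I$ is the set of active bounds. Let $x\in F_I$. The *internal gradient* $g_I(x)$ keeps the components of $g(x)$ that correspond to free variables. The *chopped gradient* $g_I^C(x)$ keeps those with $x_i=l_i$ and $g_i(x)>0$, or with $x_i=u_i$ and $g_i(x)<0$. In both vectors the other components are zero. The point $x$ is optimal if and only if both vectors vanish. By concavity,

$$\max_\Omega f-f(x)\le D\,\|g_I(x)+g_I^C(x)\|. \tag{2.2}$$

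### Algorithm 2.1

Let $0<\sigma<2/L$, $\sigma<M<\infty$, $\theta_1,\theta_2\in(0,1)$ and $\delta_1\ge\delta_2\ge\dots>0$ be given. Start from $x^0\in\Omega$ with $j=1$. If $x^k\in F_I$ is optimal, stop. Otherwise, obtain $x^{k+1}$ from the first applicable step below. Gradients are evaluated at $x^k$.

*Step 0 (optional):* Take as $x^{k+1}$ any point of a face of lower dimension with $f(x^{k+1})>f(x^k)$.

*Step 1:* Put $\alpha=\min\{\bar\alpha,\|g_I^C\|/L\}$. If

$$(L/2)\alpha^2>\delta_j\|g_I\|\quad\text{and}\quad\|g_I\|\le\|g_I^C\|, \tag{2.3}$$

set $x^{k+1}=x^k+\alpha g_I^C/\|g_I^C\|$. Call this iteration the *$j$-th exit*, and increase $j$ by one.

*Step 2:* If $x^k+\sigma g_I\notin F_I$, move from $x^k$ along $g_I$ as far as feasibility permits.

*Step 3:* Choose $d$ with $x^k+d\in F_I$ and

$$\sigma\|g_I\|\le\|d\|\le M\|g_I\|,\qquad\langle d,g_I\rangle\ge\theta_1\|d\|\,\|g_I\|. \tag{2.4}$$

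Starting from $\lambda=1$, multiply $\lambda$ by factors in $[0.1,0.9]$ until

$$f(x^k+\lambda d)\ge f(x^k)+\lambda\theta_2\langle g_I,d\rangle. \tag{2.5}$$

Set $x^{k+1}=x^k+\lambda d$.

*Remark:* With $D_I$ in place of $\delta_j$, this is the model algorithm of [11], together with the Step 0 introduced there. In that case the second inequality of (2.3) follows from the first, because either $g_I=0$ or $D_I\ge\bar\alpha\ge\alpha$.

A *run* is a sequence generated by the algorithm. It is *safeguarded* if it never uses Step 0. It *identifies* if it stops at a solution, or if all its iterates from some index on belong to one face whose closure contains a solution. We put

$$\theta=\min\{1/2,\ 1-L\sigma/2,\ \theta_1\theta_2\}.$$

**LEMMA 2.1:** *The values $f(x^k)$ increase strictly. Let $x^k\in F_I$, and let $z$ be a convex combination of later iterates that belong to $F_I$. Then*

$$\|z-x^k\|>\delta_j\quad\text{if iteration $k$ is the $j$-th exit}, \tag{2.6}$$

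$$\|z-x^k\|\ge\theta\|x^{k+1}-x^k\|\quad\text{if iteration $k$ does not use Step 0}. \tag{2.7}$$

*Proof:* Let $\Delta=f(x^{k+1})-f(x^k)$ and $s=\|x^{k+1}-x^k\|$. At an exit, the Lipschitz condition gives

$$\Delta\ge\alpha\|g_I^C\|-(L/2)\alpha^2\ge\alpha\|g_I^C\|/2\ge(L/2)\alpha^2.$$

So the two inequalities of (2.3) give $\Delta>\delta_j\|g_I\|$ and $\Delta\ge s\|g_I\|/2$, respectively.

At Steps 2 and 3 we have $g_I\ne0$, since (2.3) has failed at a nonoptimal point. At Step 2, $s\le\sigma\|g_I\|$, and therefore $\Delta\ge(1-L\sigma/2)s\|g_I\|$. At Step 3, $\Delta\ge\theta_1\theta_2s\|g_I\|$.

Finally, by concavity,

$$0<\Delta\le f(z)-f(x^k)\le\|g_I\|\,\|z-x^k\|.$$

This proves both assertions. ∎

**LEMMA 2.2:** *A run identifies if and only if it has finitely many exits. In that case it stops at a solution or satisfies $f(x^k)\to\max_\Omega f$.*

*Proof:* Each exit changes the face, which proves necessity.

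Consider an infinite run with finitely many exits. Steps 0 and 2 lower the dimension, so eventually all iterates are computed by Step 3 in one face $F_I$. Inequality (2.5) holds whenever $\lambda\le2(1-\theta_2)\theta_1/(LM)$. Hence the accepted $\lambda$ are bounded away from zero, and each iteration gains at least a fixed multiple of $\|g_I\|^2$. Thus $g_I(x^k)\to0$. Since (2.3) keeps failing with a fixed $j$, also $g_I^C(x^k)\to0$. By (2.2), $f(x^k)\to\max_\Omega f$, and every accumulation point is a solution in $\bar F_I$. ∎

It remains to count exits. Given points $z_0,\dots,z_N$, we define their *gaps* by

$$\gamma_k=\operatorname{dist}\big(z_k,\operatorname{conv}\{z_{k+1},\dots,z_N\}\big),\qquad 0\le k<N.$$

We need two estimates for gaps.

**LEMMA 2.3:** *If the points lie in a subset of $\mathbb R^m$ of diameter at most $D$, with $m\ge1$, then*

$$\sum_k(\gamma_k/D)^{(m+1)/2}\le m2^{m+1}.$$

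*Proof:* If $\gamma_k>0$, there is a unit vector $v$ with $\langle v,z_k-z_i\rangle\ge\gamma_k$ for all $i>k$. Consider the cap

$$K_k=\{z\mid\|z-z_k\|\le D,\ \langle v,z-z_k\rangle>D-\gamma_k\}.$$

Its points are at distance greater than $D$ from every later $z_i$. So the caps are pairwise disjoint, and they all lie in one ball of radius $2D$.

Let $\omega_m$ be the volume of the unit ball of $\mathbb R^m$, with $\omega_0=1$. Up to a null set, $K_k$ contains a cone of height $\gamma_k$ and base radius $(D\gamma_k)^{1/2}$. Therefore

$$\sum_k\omega_{m-1}(D\gamma_k)^{(m-1)/2}\gamma_k/m\le\omega_m(2D)^m.$$

The result follows because $\omega_m\le2\omega_{m-1}$. ∎

The second estimate compares gaps with length. To prove it by induction, we use a more flexible notion.

A *chain* in $\mathbb R^m$ consists of points $z_k$ and numbers $s_k>0$, $\gamma_k\ge0$, for $0\le k\le N$, such that $\|z_{k+1}-z_k\|\le s_k$ for $k<N$. Put $t_k=\sum_{i<k}s_i$, and call $t_{N+1}$ the *weight*. A nonempty set $Y$ is a *target* of the chain if

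$$\operatorname{dist}\big(z_k,\operatorname{conv}(\{z_{k+1},\dots,z_N\}\cup Y)\big)\ge\gamma_k,\qquad0\le k\le N.$$

The chain is *$\varepsilon$-dense* if $\sum_{i<k}\gamma_i\ge\varepsilon t_k$ for all $k\le N+1$. Initial parts of a chain inherit its targets and its density.

**LEMMA 2.4:** *For $m\ge0$ and $\varepsilon>0$ there is $C(m,\varepsilon)>0$ such that every $\varepsilon$-dense chain in $\mathbb R^m$ with target $\{y\}$ has weight at most $C(m,\varepsilon)\|z_0-y\|$.*

*Proof:* We use induction on $m$. For $m=0$ there is no such chain, since density forces $\gamma_0>0$. Let $m\ge1$ and put

$$\eta=\min\{1/4,\ 1/(2C(m-1,\varepsilon/8))\}.$$

**(a)** *If an $(\varepsilon/2)$-dense chain of weight at least $r>0$ has as target a segment of midpoint $c$ and length $2r$, then $\|z_0-c\|\ge\eta r$.*

We may assume that $r=1$, that the segment joins $(0,-1)$ and $(0,1)$ in $\mathbb R^{m-1}\times\mathbb R$, and that $\|z_0\|<1/4$. Keep only the indices with $t_k\le1/4$. The remaining chain has weight greater than $1/4$, and its points satisfy $\|z_k\|\le1/2$. Write $z_k=(p_k,\zeta_k)$ and define $q_k=(1-2t_k)p_k$. For $i>k$,

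$$q_i-q_k=(1-2t_i)(p_i-p_k)-2(t_i-t_k)p_k. \tag{2.8}$$

In particular, $\|q_{k+1}-q_k\|\le2s_k$.

If $\gamma_k>0$, take a unit vector $(a,\beta)$ such that $\langle(a,\beta),z-z_k\rangle\ge\gamma_k$ whenever $z$ is a later point or belongs to the segment. Applying this to the endpoints of the segment, and then to $z_i$, we get

$$-\langle a,p_k\rangle\ge\gamma_k+|\beta|/2,\qquad\langle a,p_i-p_k\rangle\ge\gamma_k-|\beta|(t_i-t_k).$$

Since $1/2\le1-2t_i\le1$, (2.8) gives $\langle a,q_i-q_k\rangle\ge\gamma_k/2$. Also $\langle a,-q_k\rangle\ge\gamma_k/2$.

Thus $(q_k,2s_k,\gamma_k/2)$ is an $(\varepsilon/8)$-dense chain in $\mathbb R^{m-1}$ with target $\{0\}$ and weight greater than $1/2$. The induction hypothesis gives $\|z_0\|\ge\|q_0\|\ge\eta$, which proves (a).

Now consider a chain as in the lemma and put $z_{N+1}=y$. Call an index $k\le N$ *good* if the part of the chain that starts at $k$ is $(\varepsilon/2)$-dense. Let $\kappa=\frac12(1+2/\eta)^{-m-1}$, and fix a finite $\kappa$-net $\mathcal N$ of the unit sphere.

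**(b)** *For each good $k$ there is $w_k\in\mathcal N$ with $\langle w_k,z_i-z_k\rangle\ge\kappa\gamma_k$ for $k<i\le N+1$.*

Translate so that $z_k=0$. For $i>k$ we have $\|z_i\|\ge\gamma_k>0$, so we may put $v_i=z_i/\|z_i\|$. We claim that

$$\|v_i+q\|\ge\eta/2\quad\text{for all nonnegative combinations $q$ of } v_{i+1},\dots,v_{N+1}. \tag{2.9}$$

Suppose not. Then $\|q\|>7/8$, so $i\le N$, and $\rho q\in\operatorname{conv}\{z_{i+1},\dots,z_{N+1}\}$ for some $\rho>0$. Put $R=\|z_i\|$ and $h=R\rho/(R+\rho)<\min\{R,\rho\}$. The point $c=h(v_i+q)$ lies on the segment $[z_i,\rho q]$, and $\|c\|<\eta h/2\le h/8$. Its distance to each endpoint is therefore at least $h/2$.

The subsegment of midpoint $c$ and length $h$ is a target of the chain $z_k,\dots,z_{i-1}$. This chain is $(\varepsilon/2)$-dense and has weight at least $R\ge h/2$. So (a) gives $\|c\|\ge\eta h/2$, a contradiction. This proves (2.9).

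Let $\bar v$ be the point of least norm in the convex hull of the $v_i$. By Carathéodory's theorem, $\bar v=\sum_\nu\lambda_\nu v_{i_\nu}$ is a convex combination of at most $m+1$ terms, with $i_1<i_2<\cdots$. By (2.9),

$$\lambda_\nu\eta/2\le\Big\|\sum_{\nu'\ge\nu}\lambda_{\nu'}v_{i_{\nu'}}\Big\|\le\|\bar v\|+\sum_{\nu'<\nu}\lambda_{\nu'}.$$

So the right-hand side grows by a factor of at most $1+2/\eta$ when $\lambda_\nu$ is added to it. Since $\sum\lambda_\nu=1$, it follows that $\|\bar v\|\ge2\kappa$.

By minimality, $\langle\bar v/\|\bar v\|,v_i\rangle\ge2\kappa$ for all $i$. Any $w_k\in\mathcal N$ within distance $\kappa$ of $\bar v/\|\bar v\|$ satisfies (b).

**(c)** *For every $k\le N+1$, the sum of $\gamma_i$ over good indices $i<k$ is at least $\varepsilon t_k/2$.*

Put $S_k=\sum_{i<k}(\gamma_i-\varepsilon s_i/2)$ and $\mu_k=\min_{k\le i\le N+1}S_i$. Density gives $\mu_0=0$ and $\mu_k\ge\varepsilon t_k/2$. If $\mu_{i+1}>\mu_i$, then $\mu_i=S_i$. In that case $i$ is good, and $\mu_{i+1}-\mu_i\le S_{i+1}-S_i\le\gamma_i$. Summing these increments proves (c).

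To finish, divide the good indices into classes according to $w_k$, and order the classes by their first elements. Let $\Gamma_\nu$ be the sum of the $\gamma_i$ in class $\nu$, and let $k$ be the first element of that class. Sum (b) along consecutive elements of the class, ending at $y$, and then use (c). This gives

$$\kappa\Gamma_\nu\le\|y-z_k\|\le\|y-z_0\|+t_k\le\|y-z_0\|+\frac2\varepsilon\sum_{\nu'<\nu}\Gamma_{\nu'}.$$

Iterating this inequality and using (c) again, we obtain

$$t_{N+1}\le\frac2\varepsilon\sum_\nu\Gamma_\nu\le\Big(1+\frac2{\varepsilon\kappa}\Big)^{\#\mathcal N}\|y-z_0\|.$$

This completes the induction. ∎

**LEMMA 2.5:** *The gaps of distinct points $z_0,\dots,z_N\in\Omega$ satisfy, for every $\varepsilon>0$,*

$$\sum_k\gamma_k\le\varepsilon\sum_k\|z_{k+1}-z_k\|+C(n,\varepsilon)D.$$

*Proof:* Put $s_k=\|z_{k+1}-z_k\|$, so that $\gamma_k\le s_k$. Choose $k_0\in\{0,\dots,N\}$ minimizing $\sum_{k<k_0}(\gamma_k-\varepsilon s_k)$. The minimum is nonpositive, which bounds the gaps before $k_0$.

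If $k_0<N$, then $z_{k_0},\dots,z_{N-1}$ is an $\varepsilon$-dense chain with target $\{z_N\}$. By Lemma 2.4, its gaps add up to at most $C(n,\varepsilon)D$. ∎

We can now bound the number of exits.

**THEOREM 2.1:** *If a run of Algorithm 2.1 has at least $E$ exits, then*

$$\sum_{j=3^n+1}^E\delta_j^{n/2}\le n6^nD^{n/2}. \tag{2.10}$$

*If the run is safeguarded, then also*

$$\sum_{j=3^n+1}^E\delta_j\le C'D, \tag{2.11}$$

*where $C'$ depends only on $n$ and $\theta$. Consequently, every run identifies if $\sum\delta_j^{n/2}=\infty$, and every safeguarded run identifies if $\sum\delta_j=\infty$.*

*Proof:* Cut the run just after its $E$-th exit. Divide the iterates into at most $3^n$ subsequences, one for each face, and compute gaps within each subsequence. All but at most $3^n$ iterates receive a gap. By (2.6), if the $j$-th exit starts from such an iterate, its gap exceeds $\delta_j$.

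Exits start only from faces of dimension at most $n-1$. Applying Lemma 2.3 with $m=n-1$ to each of these faces, and using the monotonicity of $(\delta_j)$, we obtain (2.10).

Now suppose that the run is safeguarded. Let $T$ be the sum of its steplengths and $\Gamma$ the sum of all gaps. Each subsequence has polygonal length at most $T$. By (2.7) and Lemma 2.5 with $\varepsilon=\theta/(2\cdot3^n)$,

$$\theta(T-3^nD)\le\Gamma\le\theta T/2+3^nC(n,\varepsilon)D.$$

Eliminating $T$ gives $\Gamma\le3^n(2C(n,\varepsilon)+1)D$, which proves (2.11). The last assertion follows from Lemma 2.2. ∎

## 3. COUNTEREXAMPLES AND LOWER BOUNDS

We now show that both divergence conditions are necessary. We may take $L=1$, because replacing $(f,L,\sigma,M)$ by $(f/L,1,L\sigma,LM)$ does not change the runs.

Our objectives have the form $f=-\Phi$, where

$$\Phi(z)=\min_w\{G(w)+\|z-w\|^2/2\}$$

is the Moreau envelope of a finite convex function $G$. We use the following standard facts (*see* [15]). The function $\Phi$ is convex, its gradient is $1$-Lipschitz, and it has the same minimum and minimizers as $G$. If $G$ majorizes an affine function $A$, then $\Phi\ge A-\|\nabla A\|^2/2$. Finally,

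$$v\in\partial G(w)\ \Longrightarrow\ \nabla\Phi(w+v)=v,\quad\Phi(w+v)=G(w)+\|v\|^2/2. \tag{3.1}$$

### Runs with Newton steps

We first choose the points from which the exits will start.

**LEMMA 3.1:** *Suppose that $\sum\delta_j^{n/2}\le R^{n/2}<\infty$. There are nonzero points $p_j\in\mathbb R^{n-1}$ with $p_j\to0$ and $\|p_j\|\le c_nR$, where $c_n$ depends only on $n$, such that the vectors $\hat p_j=p_j/\|p_j\|$ satisfy*

$$\langle\hat p_j,p_j-p_i\rangle\ge16\delta_j\quad\text{for all } i>j. \tag{3.2}$$

*Proof:* By scaling, it suffices to treat $R=1$, with $\delta_j$ in place of $16\delta_j$. Put $m=n-1$. For $q\ge0$ define

$$J_q=\{j\mid2^{-q-1}<\delta_j\le2^{-q}\},\qquad S_q=\sum_{j:\ \delta_j\le2^{-q}}\delta_j^{n/2},\qquad\rho_q=S_q^{1/m}.$$

The sets $J_q$ are consecutive finite intervals, possibly empty. Moreover, $0<S_q\le1$ and $\rho_q\downarrow0$.

Choose a maximal set of unit vectors of $\mathbb R^m$ with pairwise inner products at most $1-2^{-q}/\rho_q$, and let $N_q\ge1$ be its size. By maximality, the balls of radius $(2^{1-q}/\rho_q)^{1/2}$ around these vectors cover the sphere. Hence, with $c>0$ depending only on $n$,

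$$N_q\ge c\,(2^q\rho_q)^{(m-1)/2}\ge c\,2^{q(m-1)/2}S_q^{1/2}.$$

Cut $J_q$ into $\lceil\#J_q/N_q\rceil$ consecutive *layers* of at most $N_q$ indices, and give each layer the *thickness* $2^{-q}$. Since $\#J_q\,2^{-qn/2}\le2^{n/2}(S_q-S_{q+1})$, the total thickness is at most

$$2+\frac{2^{n/2}}c\sum_q\frac{S_q-S_{q+1}}{S_q^{1/2}}\le2+\frac{2^{n/2+1}}c.$$

Define the radius of a layer of $J_q$ as $\rho_q$ plus the total thickness of that layer and all later ones. Place the points of the layer on the sphere of this radius, in distinct directions from the chosen set.

The radii tend to zero and are bounded in terms of $n$. Let $j\in J_q$. If $i\ne j$ is in the same layer, then $\langle\hat p_j,p_j-p_i\rangle\ge2^{-q}$ by the choice of directions. If $i$ is in a later layer, the same inequality holds because $\|p_i\|\le\|p_j\|-2^{-q}$. Since $2^{-q}\ge\delta_j$, the proof is complete. ∎

**THEOREM 3.1:** *Suppose that $\sum\delta_j^{n/2}\le R^{n/2}<\infty$. There is a problem (2.1) with a unique solution, on a box of diameter $O_n(R)$, that admits a run with infinitely many exits. In this run, exits alternate with full Newton steps. Each Newton step starts at an interior point near which $f$ is smooth with negative definite Hessian, and is accepted at Step 0.*

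*Proof:* Take the points of Lemma 3.1. Put $B=2\max_j\|p_j\|$ and $\Omega=[-B,B]^{n-1}\times[0,B]$. Letting $i\to\infty$ in (3.2) gives $\delta_j\le B/32$. Choose $a_j>0$ with

$$a_j\le\delta_j,\qquad8Ba_{j+1}\le a_j^2.$$

In particular, $a_{j+1}\le a_j/256$. Define

$$P_j=(p_j,0),\qquad Q_j=(p_j,a_j),\qquad v_j=\Big(\frac{a_j^2}{4\delta_j}\hat p_j,\ -a_j\Big).$$

The run will be $P_1,Q_1,P_2,Q_2,\dots$. We shall arrange that $\nabla\Phi(P_j)=v_j$ and $\nabla\Phi(Q_j)=v_j/2$. In view of (3.1), put

$$W_j=P_j-v_j,\qquad W_j'=Q_j-v_j/2,\qquad t_j(z)=\langle v_j,z-P_j\rangle/a_j^2.$$

We have $\|v_j\|^2=(1+\tau_j)a_j^2$ with $0<\tau_j\le1/16$. The points $W_j,W_j'$ lie within $2a_j$ of $P_j$, and hence in the ball $\mathcal B=\{\|z\|\le B\}$. Direct calculation and (3.2) give, for $i>j$,

$$t_j(W_j)=-1-\tau_j,\qquad t_j(W_j')=-(3+\tau_j)/2, \tag{3.3}$$

$$t_j(P_i)\le-4,\qquad t_j(0)\le-4,\qquad t_j(W_i)\le-3,\qquad t_j(W_i')\le-3. \tag{3.4}$$

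In particular, $\langle v_j,W_j'-P_{j+1}\rangle>0$. So there is a symmetric positive definite matrix $H_j$ with

$$H_j(W_j'-P_{j+1})=v_j/2. \tag{3.5}$$

For $\kappa_j>0$, the function

$$\psi_j(z)=\big(\kappa_j^2+\kappa_j\langle H_j(z-W_j'),z-W_j'\rangle\big)^{1/2}-\kappa_j$$

is smooth, convex and nonnegative. At $W_j'$ its value and gradient vanish, and its Hessian is $H_j$. Choose $\kappa_j$ so small that its Lipschitz constant $(\kappa_j\|H_j\|)^{1/2}$ is at most $a_j^2/(20B)$. Then $\psi_j\le a_j^2/10$ on $\mathcal B$.

Let $r_j=\sup_{i\ge j}\max\{\|W_i\|,\|W_i'\|\}$, so that $r_j\to0$. Define $G$ as the supremum over all $j$ of the convex *pieces*

$$A_j=a_j^2(t_j+2),\qquad A_j'=a_j^2(t_j/2+4/3)+\psi_j,\qquad A_j''(z)=a_j(\|z\|-r_j).$$

The pieces have a common Lipschitz constant and are nonpositive at the origin, so $G$ is finite. The pieces $A_j''$ show that $G(0)=0$ and that $G>0$ elsewhere. Thus the origin is the unique maximizer of $f=-\Phi$.

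We next find the largest piece at $W_j$ and at $W_j'$. At both points, $A_j''$ and all pieces of index less than $j$ are nonpositive, by (3.4) and the definition of the $r_i$. The pieces of index $i>j$ are at most $2Ba_i\le a_j^2/4$ throughout $\mathcal B$. By (3.3),

$$A_j(W_j)\ge\tfrac{15}{16}a_j^2>\tfrac{14}{15}a_j^2\ge A_j'(W_j),$$

$$A_j'(W_j')\ge\big(\tfrac7{12}-\tfrac1{64}\big)a_j^2>\tfrac12a_j^2\ge A_j(W_j').$$

Because of the common Lipschitz constant, $G=A_j$ near $W_j$ and $G=A_j'$ near $W_j'$.

Now (3.1) gives the announced gradients, and also

$$\Phi(Q_j)>a_j^2/2>2a_{j+1}^2\ge\Phi(P_{j+1}). \tag{3.6}$$

The map $w\mapsto w+\nabla A_j'(w)$ is a local diffeomorphism that takes $W_j'$ to $Q_j$. By (3.1), $\Phi$ is therefore smooth near $Q_j$, and $\nabla^2\Phi(Q_j)^{-1}=\mathrm{Id}+H_j^{-1}$. By (3.5), the Newton step from $Q_j$ ends at

$$Q_j-(\mathrm{Id}+H_j^{-1})v_j/2=W_j'-H_j^{-1}v_j/2=P_{j+1}.$$

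The point $Q_j$ is interior, $P_{j+1}$ lies in a facet, and (3.6) holds. So Step 0 accepts this move.

Finally, at $P_j$ we have $g_I^C=(0,a_j)$, $\alpha=a_j$ and $\|g_I\|=a_j^2/(4\delta_j)\le a_j$. Hence (2.3) holds, and the $j$-th exit leads to $Q_j$. ∎

### Safeguarded runs

Here we construct a function of two variables $(x,y)$ which alternately forces the iterates onto the edge $y=0$ and invites them to leave it.

Let $h_0\ge h_1\ge\dots>0$ be summable, and put

$$B=14\sum_{i\ge0}h_i,\qquad b_j=14\sum_{i>j}h_i,\qquad\xi_j=(x-b_j)/h_j.$$

Choose positive numbers $a_0,a_1,\dots$ such that

$$a_j\le\frac{\theta_1h_{j+1}}{44(M+1)},\qquad a_{j+1}\le\frac{a_jh_{j+1}}B. \tag{3.7}$$

They can be chosen successively, each as small as we please. Let $G$ be the supremum over $j\ge0$ of the affine pieces

$$A_j=a_j^2\xi_j+a_jy,\qquad A_j'=a_j^2(2\xi_j-9)-a_jy,$$

and take $f=-\Phi$ on $\Omega=[0,B]^2$.

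The pieces tend to zero pointwise and are negative at the origin. So $G$ is finite, $G\ge0$ and $G(0)=0$. At every other point of $\Omega$ we have $A_j>0$ for large $j$. Hence the origin is the unique solution. Both $G$ and $\Phi$ are nondecreasing in $x$.

**LEMMA 3.2:** *On the edge $y=0$,*

$$\nabla\Phi=(a_j^2/h_j,\ a_j)\quad\text{and}\quad\Phi\le A_j\qquad\text{if }3\le\xi_j\le7, \tag{3.8}$$

$$\nabla\Phi=(2a_j^2/h_j,\ -a_j)\qquad\text{if }12\le\xi_j\le13. \tag{3.9}$$

*Proof:* Let $v$ be the asserted gradient at $(x,0)$, and put $w=(x,0)-v$. Write $\xi=\xi_j(x)$ and $\tau=a_j^2/h_j^2\le1/4$. In the case (3.8),

$$A_j(w)=a_j^2(\xi-\tau-1)\ge a_j^2,\qquad A_j(w)-A_j'(w)=a_j^2(7-\xi+\tau)>0.$$

In the case (3.9),

$$A_j'(w)=a_j^2(2\xi-4\tau-10)\ge a_j^2,\qquad A_j'(w)-A_j(w)=a_j^2(\xi-2\tau-11)>0.$$

In both cases the first coordinate of $w$ is at most $b_j+13h_j$, and the second has modulus $a_j$. By (3.7), the pieces of index $i<j$ are at most $-a_i^2h_j/h_i+a_ia_j\le0$ at $w$. The pieces of index $i>j$ are at most

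$$2a_i^2B/h_i+a_ia_j\le3a_ia_j<a_j^2.$$

Thus $v\in\partial G(w)$, and (3.1) gives the result. ∎

Let $Z_j=\{(x,0)\mid3<\xi_j<6\}$. In the next lemma, the test of Step 1 may be any rule that permits exits only when $g_I^C\ne0$.

**LEMMA 3.3:** *Suppose that a safeguarded run starts in $Z_0$ and converges to, or stops at, the origin. Then it visits $Z_0,Z_1,Z_2,\dots$ at times $0=k_0<k_1<k_2<\cdots$. For each $j\ge1$, some iteration in $[k_{j-1},k_j)$ is an exit, or else the test is applied and fails in that interval at a point where*

$$\|g_I^C\|=a_j,\qquad\|g_I\|=2a_j^2/h_j. \tag{3.10}$$

*Proof:* Suppose that $k_{j-1}$ has been found, and put $a=a_{j-1}$. From that time on, $\Phi\le6a^2$ by (3.8). Since $\Phi\ge0$ on $\mathbb R^2$ and its gradient is $1$-Lipschitz, $\|\nabla\Phi\|^2\le2\Phi\le16a^2$. So all further steps have length at most

$$4(M+1)a\le h_j/2. \tag{3.11}$$

If $x\ge b_j$, then $\xi_{j-1}\ge-14$, and hence $\Phi\ge A_{j-1}-a^2\ge ay-15a^2$. Therefore all further iterates with $x\ge b_j$ satisfy

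$$y\le21a. \tag{3.12}$$

Consider such an iterate $(x,y)$ with $3<\xi_j<6$ and $y>0$. It is an interior point of $\Omega$. Let $\Phi_x,\Phi_y$ be the partial derivatives there. By (3.8) and convexity, $\Phi_y\ge a_j$ and $\Phi(x,y)\ge\Phi(x,0)$. Consequently,

$$h_j\Phi_x-y\Phi_y\le\Phi(x+h_j,0)-\Phi(x,y)\le a_j^2\le a_j\Phi_y.$$

Together with (3.7) and (3.12), this gives

$$0\le\Phi_x\le(22a/h_j)\Phi_y\le(\theta_1/2)\Phi_y.$$

The next step $s$ is computed by Step 2 or Step 3, so $-\langle\nabla\Phi,s\rangle\ge\theta_1\Phi_y\|s\|$. It follows that this step lowers $y$ by at least $\theta_1\|s\|/2$.

The run must pass from $\xi_j>14$ to $\xi_j\le3$. By (3.11), it has a block of consecutive iterates with $3<\xi_j<6$, beginning with $\xi_j\ge5.5$ and followed by an iterate with $\xi_j\le3$. If $y>0$ throughout this block, then $y$ decreases by more than $\theta_1h_j>21a$. This contradicts (3.12). So the block meets $Z_j$, and this defines $k_j$.

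If there is no exit in $[k_{j-1},k_j)$, all these iterates remain on $y=0$. By (3.11), one of them has $12\le\xi_j\le13$. At that point (3.9) gives (3.10). ∎

To obtain an example with $n>2$, take $\Omega=[0,B]^n$, subtract the sum of the additional variables from $f$, and start these variables at zero. They stay at zero and contribute to neither $g_I$ nor $g_I^C$. The solution remains unique.

**THEOREM 3.2:** *Fix the parameters of Algorithm 2.1 and suppose that $\sum\delta_j\le R<\infty$. There are a problem (2.1) with a unique solution, on a box of diameter at most $224\sqrt n\,R$, and an initial point from which every safeguarded run has infinitely many exits.*

*Proof:* Take $h_j=8\delta_j$ for $j\ge1$ and $h_0=h_1$, so that $B\le224R$. Start in $Z_0$, and suppose that a safeguarded run has finitely many exits. By Lemma 2.2 it converges to, or stops at, the origin. So Lemma 3.3 applies.

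At a point satisfying (3.10) we have $\alpha=a_j$ and $\|g_I\|=a_j^2/(4\delta_j)\le a_j$. Thus (2.3) holds there whenever the exit counter is at least $j$. By induction, at least $j$ exits occur before time $k_j$, for every $j$. This is a contradiction. ∎

Theorems 2.1, 3.1 and 3.2 establish the first row of the table in Section 1. They also give the second row.

**COROLLARY 3.1:** *Fix $n,L,\sigma,M,\theta_1,\theta_2$, and let $\delta_j=\delta$ for all $j$. As $D/\delta\to\infty$, the largest number of exits on boxes of diameter at most $D$ is $\Theta((D/\delta)^{n/2})$ for general runs and $\Theta(D/\delta)$ for safeguarded runs.*

*Proof:* The upper bounds follow from (2.10) and (2.11).

For the lower bounds, put $\delta_j'=\delta$ for $j\le N$ and $\delta_j'=2^{N-j}\delta$ for $j>N$. The sequences $(\delta_j)$ and $(\delta_j')$ define the same algorithm up to the $N$-th exit. Applied to $(\delta_j')$, Theorems 3.1 and 3.2 give $N$ exits on boxes of diameter $O_n(N^{2/n}\delta)$ and $O_n(N\delta)$, respectively. ∎

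### Other tests

Let $\varphi_j:(0,\infty)\to(0,\infty)$, $j\ge1$, be nondecreasing functions, and replace (2.3) by

$$g_I^C\ne0\quad\text{and}\quad\|g_I\|\le\varphi_j(\|g_I^C\|). \tag{3.13}$$

Exits still increase $f$. Lemma 2.2 also remains valid, because $g_I\to0$ and the persistent failure of (3.13) for a fixed $j$ imply $g_I^C\to0$.

**THEOREM 3.3:** *Fix the parameters of Algorithm 2.1, with the test (3.13).*

*(i) Suppose that $\limsup_{t\downarrow0}\varphi_j(t)/t^2=\infty$ for every $j$. Then there are a problem (2.1) with a unique solution and an initial point from which every safeguarded run has infinitely many exits.*

*(ii) If $\varphi_j=\varphi$ for all $j$, then all runs on all problems (2.1) identify if and only if $\varphi(t)=O(t^2)$ as $t\downarrow0$.*

*Proof:* The normalization $L=1$ does not affect the hypotheses.

For (i), take $h_i=2^{-i}$, and let $\nu(1),\nu(2),\dots$ contain every positive integer infinitely often. Choose the $a_i$ to satisfy (3.7) and

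$$\varphi_{\nu(i)}(a_i)\ge2a_i^2/h_i,\qquad i\ge1.$$

Suppose that a safeguarded run from $Z_0$ has finitely many exits, and let $j$ be the final value of its counter. By Lemma 2.2, Lemma 3.3 applies. Take $i$ with $\nu(i)=j$, so large that $k_{i-1}$ is later than every exit. Then the test fails at a point with $\|g_I^C\|=a_i$ and $\|g_I\|=2a_i^2/h_i$. This contradicts the choice of $a_i$.

In (ii), necessity follows from (i). Conversely, let $\varphi(t)=O(t^2)$ and fix a problem. Since $g$ is bounded on $\Omega$, there is $\delta>0$ such that (3.13) implies $(L/2)\alpha^2>\delta\|g_I\|$. The proofs of (2.6) and (2.10) use only this part of the test. So the number of exits is finite, and the run identifies. ∎

Part (i) covers $\varphi_j(t)=\varepsilon_jt^p$ for every $0\le p<2$ and every positive sequence $(\varepsilon_j)$, however fast it decreases. Absolute tolerances correspond to $p=0$, and proportional tests to $p=1$.

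## 4. FINAL REMARKS

The two ingredients of the test (1.1) have different roles. The square is necessary for identification. The diameter can be replaced by $j^{-2/n}$, and by $1/j$ for safeguarded runs, but by no faster decreasing power of $j$.

For $n\ge3$, the choice $\delta_j=1/j$ separates the two versions of the algorithm. Every safeguarded run identifies, whereas accepting feasible Newton steps that improve $f$ and reach the boundary can cause infinitely many face changes. Thus Step 0, which is harmless under the original test, is no longer harmless under the relaxed one.

Our counterexamples satisfy the hypotheses of [11], but we do not claim that they are twice differentiable everywhere or strongly concave. Smaller classes of functions may admit weaker tests. The results also concern tolerances prescribed in advance, and do not cover tolerances adapted to observed gradients. Finally, the constant obtained in (2.11) is very large, and we have not determined its true dependence on $n$ and $\theta$.
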